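# INERTIAL MANN ITERATION FOR LIPSCHITZ PSEUDOCONTRACTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Mann iteration can fail for Lipschitz pseudocontractions, even in the Euclidean plane. We show that the inertial step in an iteration of Shehu removes this failure in every Banach space, using one evaluation per step and no anchor or projection. We take a constant inertial factor $\theta$, a constant weight $\alpha\le 1/(1+\theta)$ and nonincreasing steps $\beta_n$. The residuals tend to zero for all Lipschitz pseudocontractive self-maps of bounded closed convex sets, in all Banach spaces, if and only if $\alpha\theta(2\theta+1)<2\theta-1$, $\beta_n\to0$ and $\sum\beta_n^2=\infty$. On such sets, suitable steps give a last-iterate residual $O(n^{-1/4})$ in every Banach space and $O(n^{-1/2}\log n)$ in 2-uniformly smooth spaces. The second rate is optimal for this iteration up to the logarithm. If also $\sum\beta_n^3<\infty$ and a fixed point exists, the iterates converge strongly on compact sets and weakly in reflexive Opial spaces.

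Keywords and phrases: Pseudocontractive Mappings, Accretive Operators, Inertial Extrapolation, Asymptotic Regularity, Rate of Convergence, Banach Spaces.
2020 Mathematics Subject Classification: 47H06, 47H09, 47J25, 47J26, 65J15.

## 1. INTRODUCTION

In what follows, $C$ is a nonempty closed convex subset of a real Banach space $X$, $T:C\to C$ is a mapping with fixed point set $F(T)$, and $A:=I-T$. We assume that $T$ is a *Lipschitz pseudocontraction*: for some $L\ge1$, all $x,y\in C$ and all $t>0$,

$$\|Ax-Ay\|\le L\|x-y\|,\qquad \|x-y\|\le\|x-y+t(Ax-Ay)\|.$$

The second inequality says that $A$ is accretive. The class contains all nonexpansive mappings, and in Hilbert spaces it corresponds to monotone Lipschitz operators $A$.

For nonexpansive $T$ and bounded $C$, the Mann iteration

$$x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n \tag{1}$$

satisfies $\|x_n-Tx_n\|=O\big((\sum_{k<n}\beta_k(1-\beta_k))^{-1/2}\big)$ in every normed space [1, 6]. For Lipschitz pseudocontractions, Chidume and Mutangadura [4] showed that (1) can fail on a Euclidean disc. There are two classical remedies. Ishikawa [12] evaluated $T$ twice per step and obtained convergence on compact convex subsets of Hilbert spaces. Chidume and Zegeye [5] added a term pulling the iterates towards a fixed anchor and obtained vanishing residuals in all Banach spaces. Rates for their method are given in [14].

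Inertial versions of (1) were introduced in the hope of greater speed [3, 15]. Shehu [19] proposed the following one, which we write with constant $\alpha$ and $\theta$: $x_0=x_1\in C$,

$$\begin{cases} w_n=x_n+\theta(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha)x_n+\alpha\big((1-\beta_n)w_n+\beta_nTw_n\big).\end{cases} \tag{2}$$

Its distinctive feature is that $\theta$ may be as large as $1$. For nonexpansive mappings of a Hilbert space, Shehu proved weak convergence and $\min_{i\le n}\|w_i-Tw_i\|^2=O(1/n)$. This order is already available without inertia, and inertia can even slow an iteration down [17]. It is therefore natural to ask what a large inertial factor provably achieves.

We show that it makes the method work for mappings on which (1) fails. Our standing assumptions are

$$\alpha>0,\quad\theta\ge0,\quad\alpha(1+\theta)\le1,\quad 1\ge\beta_1\ge\beta_2\ge\dots>0, \tag{3}$$

which cover every constant pair $(\alpha,\theta)$ admitted in [19]. The decisive quantity is

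$$\kappa:=\theta-\frac{\alpha\theta}{1-\alpha\theta}.$$

Theorem 1 states that the residuals of (2) vanish for all Lipschitz pseudocontractions on bounded closed convex sets, in all Banach spaces, exactly when $\kappa>1/2$, $\beta_n\to0$ and $\sum\beta_n^2=\infty$. Thus no inertial factor $\theta\le1/2$ suffices, while for $\theta=1$ the condition on $\kappa$ reads $\alpha<1/3$. Theorem 2 gives convergence of the iterates under further assumptions. Theorem 3 gives last-iterate rates on bounded sets. In $L_p$, $2\le p<\infty$, they match the order in [19] up to a logarithmic factor.

In Hilbert spaces, the stabilizing effect of extrapolation is known from Malitsky's reflected gradient method [16], and the related optimistic method has last-iterate residual $O(n^{-1/2})$ [10]. These proofs use the inner product. Davydov *et al.* [8] treat weighted $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^d$, where a small forward step is already nonexpansive.

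In a general norm the obstacle is the following. A step of (2) approximates a resolvent of $A$ relaxed by the factor $1/\kappa$. This factor exceeds $1$ whenever $\theta\le1$, and an over-relaxed resolvent need not be nonexpansive outside Hilbert spaces. We show that the defect is of third order in the step, and we absorb it by a comparison argument on pairs of indices. Inductions on pairs of indices go back to Crandall and Liggett [7] and Kobayashi [13]. The random walk viewpoint behind our comparison function comes from [1, 6].

Section 2 contains these estimates. Section 3 treats convergence, Section 4 treats rates, and Section 5 records what remains open.

## 2. PRELIMINARIES

For $u\ne0$, let $j(u)$ be the set of $f\in X^*$ with $\|f\|=1$ and $f(u)=\|u\|$. We fix $q\in[1,2]$ and $\mu\ge1$ such that

$$\|f-f'\|\le\mu\Big(\frac{\|u-v\|}{\|u\|}\Big)^{q-1}\qquad(u,v\ne0,\ f\in j(u),\ f'\in j(v)). \tag{4}$$

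This is no restriction, since every Banach space satisfies (4) with $q=1$, $\mu=2$ and the convention $0^0=1$. A $q$-uniformly smooth space satisfies (4) with exponent $q$ [9, Section IV.5]. For $L_p$, $1<p<\infty$, one can take $q=\min\{p,2\}$.

We write $X_C:=\operatorname{span}(C-C)=\bigcup_{\lambda>0}\lambda(C-C)$. The first lemma is standard.

**Lemma 1:** For $0<t<1/L$ there is a nonexpansive mapping $J_t:C\to C$ with $J_tx+tAJ_tx=x$ and $\|x-J_tx\|\le t\|Ax\|$. Moreover, $f(Ax-Ay)\ge0$ for all distinct $x,y\in C$ and *every* $f\in j(x-y)$.

**Proof:** Let $J_tx$ be the fixed point of the strict contraction $y\mapsto(x+tTy)/(1+t)$ of $C$. Its two metric properties follow from accretivity. For $f\in j(x-y)$,

$$tf(AJ_tx-AJ_ty)=\|x-y\|-f(J_tx-J_ty)\ge0.$$

Divide by $t$ and let $t\to0$. ∎

The next lemma replaces the averaged Jacobian that one would use in finite dimensions. It requires neither differentiability of $A$ nor interior points of $C$.

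**Lemma 2:** Let $x\ne y$ be in $C$, $u:=x-y$, $g:=Ax-Ay$, $e\in X_C$ and $\varepsilon>0$. There are a finite-dimensional subspace $Y$ containing $u,g,e$, a vector $g'\in Y$ and a linear map $B:Y\to X$ such that

$$\|B\|\le L,\qquad\|Bu-g\|\le\varepsilon,\qquad\|Bg-g'\|\le\varepsilon,$$

and $f(Bv)\ge0$ whenever $0\ne v\in Y$ and $f\in j(v)$.

**Proof:** Since $Tx-Ty=u-g$, for $0<\delta<1$ the affine map

$$\Pi(s_1,s_2):=(1-\delta)(y+s_1u)+\delta\big(Ty+s_2(u-g)\big)$$

sends $[0,1]^2$ into $C$. Put

$$v_1:=\frac1{1-\delta}\int_0^1\big(A\Pi(1,s)-A\Pi(0,s)\big)ds,\qquad v_2:=\frac1\delta\int_0^1\big(A\Pi(s,1)-A\Pi(s,0)\big)ds.$$

Both vectors lie in $X_C$, because averages of $C$-valued functions lie in $C$. Fix $\delta$ so small that $\|v_1-g\|<\varepsilon$. Let $g':=v_1-v_2$ and $Y:=\operatorname{span}\{u,g,e,g'\}$.

Each vector of a basis of $Y$ is a multiple of a difference of two points of $C$. The mean $o$ of all these points satisfies $o+Y_0\subset C$ for some open ball $Y_0$ of $Y$ centred at $0$. Choose a smooth probability density $\chi$ with compact support in $Y_0$. For $0<\eta<1$ and small $v\in Y$, define

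$$\Phi(v):=\int_{[0,1]^2}\int_Y A\big((1-\eta)\Pi(s)+\eta(o+\zeta)+v\big)\chi(\zeta)\,d\zeta\,ds.$$

A change of variable moves $v$ into $\chi$, so $\Phi$ is smooth near $0$. It is $L$-Lipschitz, and Lemma 1 gives $f(\Phi(v)-\Phi(0))\ge0$ for $f\in j(v)$. Hence $B:=\Phi'(0)$ has the required norm and sign properties.

Moving $v$ along $u$ or $u-g$ shifts the interval of integration of $s_1$ or $s_2$, respectively. Differentiating with respect to these shifts shows that $Bu\to v_1$ and $B(u-g)\to v_2$ as $\eta\to0$. A small $\eta$ therefore works. ∎

**Lemma 3:** Let $x,y\in C$, $u:=x-y$, $g:=Ax-Ay$, $e\in X_C$ and $0<t\le1/L$. Put $E:=\|e\|+Lt^2\|g\|$. If $R\ge\max\{\|g\|,E\}$, $U>0$ and $\|u+e+tg\|\le U$, then

$$\|u+e-tg\|\le U+2LtE\min\{1,\,4\mu(R/U)^{q-1}\}. \tag{5}$$

In particular, $\|u+e-tg\|\le\|u+e+tg\|+2LtE$.

**Proof:** We may assume $g\ne0$. Apply Lemma 2 with $\varepsilon\le\|g\|$. For $|s|\le t$ put

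$$p(s):=e+\tfrac12(s^2-t^2)g',\qquad v(s):=u+sg+p(s).$$

Then $v(\pm t)=u+e\pm tg$. Since $\|g'\|\le2L\|g\|$, we have

$$\|p\|\le E,\qquad\|B(v-p)\|\le3R,\qquad\|\dot v-B(v-p)\|\le2\varepsilon.$$

Fix $s$ with $\|v(s)\|\ge U$, and let $f\in j(v(s))$. From $f(Bv)\ge0$ we obtain $f(B(v-p))\ge-LE$.

For a second bound, let $\bar v:=v-(R/E)p$. Then $\|v-\bar v\|\le R$ and $\|B\bar v\|\le4LR$. The sign property at $\bar v$ and (4) give

$$f(B\bar v)\ge-4\mu LR(R/U)^{q-1},$$

which is also true if $\bar v=0$. Since $v-p=(1-E/R)v+(E/R)\bar v$, it follows that $f(B(v-p))\ge-4\mu LE(R/U)^{q-1}$.

If the Lipschitz function $\|v(\cdot)\|$ is differentiable at $s$, its derivative there is $f(\dot v(s))$. Thus

$$\frac{d}{ds}\|v(s)\|\ge-LE\min\{1,4\mu(R/U)^{q-1}\}-2\varepsilon$$

almost everywhere on $\{\|v\|\ge U\}$. If $\|v(-t)\|>U$, integrate from $-t$ to the first point where $\|v\|=U$. Letting $\varepsilon\to0$ proves (5). ∎

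We now prove the main estimate. It applies to any method whose evaluation point anticipates more than half of the next step. For $y\ge1$, put

$$H(y):=\int_1^{10y}s^{1-q}\,ds>1.$$

**Lemma 4:** Let $\kappa>1/2$, $0\le b<1$ and $c\ge1$. Let $\{h_n\}\subset(0,1]$ be nonincreasing with $\sum h_n=\infty$. Given $z_n\in X$ and $w_n\in C$, put

$$g_n:=Aw_n,\qquad e_n:=\|w_n+\kappa h_ng_n-z_n\|,\qquad r_n:=\sup_{k\ge n}\max\{\|g_k\|,e_k\}.$$

Suppose that $z_{n+1}=z_n-h_ng_n$ and $\|z_m-z_n\|\le D$ for all $m,n$, and that

$$e_{n+1}\le be_n+c(h_n^2+h_n-h_{n+1})\max\{\|g_n\|,\|g_{n+1}\|\}\quad\text{whenever }h_n\le1/c. \tag{6}$$

There is $K\ge1$, depending only on $\kappa,b,c,L,q,\mu$, with the following property. If $0<r\le D$, $N<\nu$ and

$$r_N\le r,\qquad Kh_NH(D/r)\le1,\qquad\sum_{k=N}^{\nu-1}h_k^2\ge K(D/r)^2, \tag{7}$$

then $r_\nu\le r/2$.

**Proof:** The conditions (7) persist when $\nu$ increases, so it is enough to bound $\|g_\nu\|$ and $e_\nu$. Below, $M,M_1,M_2$ depend only on $\kappa,b,c,L,q,\mu$, and $M$ may change from line to line. By taking $K$ large, we may assume

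$$h:=h_N\le\min\{1/c,\ 1/(\kappa L),\ 1/(16L)\}.$$

For $m\ge n\ge N$, write

$$\Delta=\Delta(m,n):=\sum_{k=n}^{m-1}h_k,\qquad V_n:=\sum_{k=N}^{n-1}h_k^2,\qquad V:=V_\nu.$$

*Step 1: the errors.* Let $c':=c/(1-b)$ and $\xi_k:=[e_k-c'rh_k^2]_+$, where $[s]_+:=\max\{s,0\}$. For $k\ge N$, (6) gives

$$\xi_{k+1}\le b\xi_k+3c'r(h_k-h_{k+1}),\qquad e_k\le b^{k-N}r+2c'hr.$$

Summing the first inequality gives $\sum_{k\ge N}\xi_k\le Mr$. In the second, $k-N\ge V$ for $k\ge\nu$. Therefore

$$\Xi_n:=\sum_{k=N}^{n-1}h_k\xi_k\le Mhr,\qquad e_k\le Mr(V^{-1}+h)\quad(k\ge\nu). \tag{8}$$

*Step 2: a recursion for pairs.* Let $m>n\ge N$ and $Z:=2\kappa h_n+(2\kappa-1)h_m$. Comparing the coefficients of $z_m-z_n$, $g_m$ and $g_n$ verifies the identity

$$\begin{aligned}Z(z_{m+1}-z_{n+1})={}&(2\kappa-1)h_m(z_{m+1}-z_n)+(2\kappa h_n-h_m)(z_m-z_{n+1})\\&+h_m\big(z_m-z_n-2\kappa h_n(g_m-g_n)\big).\end{aligned} \tag{9}$$

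The three weights are positive because $\kappa>1/2$, and their sum is $Z$.

To estimate the last vector, apply Lemma 3 with $x=w_m$, $y=w_n$, $t=\kappa h_n$ and

$$e=z_m-z_n-(w_m-w_n)-t(g_m-g_n)\in X_C.$$

Here $\|e\|\le e_m+e_n+\kappa r(h_n-h_m)$, so

$$E\le M\big(rh_n^2+r(h_n-h_m)+\xi_m+\xi_n\big).$$

We may take $R$ to be a fixed multiple of $r$. If $U\ge r\Delta/8$, the minimum in (5) is at most $M(1+\Delta)^{1-q}$. Consequently, for every $U\ge\max\{\|z_m-z_n\|,r\Delta/8\}$,

$$\|z_m-z_n-2\kappa h_n(g_m-g_n)\|\le U+h_n\mathcal E(m,n), \tag{10}$$

where

$$\mathcal E(m,n):=M_1\big(rh_n^2(1+\Delta)^{1-q}+r(h_n-h_m)+\xi_m+\xi_n\big).$$

*Step 3: a comparison function.* For a function $W$ of two indices and $m>n\ge N$, define $\mathcal LW(m,n)$ by

$$\begin{aligned}h_mh_n\,\mathcal LW(m,n):={}&ZW(m+1,n+1)-(2\kappa-1)h_mW(m+1,n)\\&-(2\kappa h_n-h_m)W(m,n+1)-h_mW(m,n).\end{aligned}$$

If $W=\varphi_m$ depends only on the first index, then $\mathcal LW=2\kappa(\varphi_{m+1}-\varphi_m)/h_m$. The same formula, with $n$ in place of $m$, holds for the second index. Hence

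$$\mathcal L1=\mathcal L\Delta=0,\quad\mathcal LV_m=2\kappa h_m,\quad\mathcal LV_n=2\kappa h_n,\quad\mathcal L(\Xi_m+\Xi_n)=2\kappa(\xi_m+\xi_n). \tag{11}$$

Suppose that $\varphi$ is concave on $[0,\infty)$ and $-\varphi''\ge\gamma$ on $[0,\Delta+1]$. Subtracting its tangent line at $\Delta(m+1,n+1)$ does not change $\mathcal L\varphi(\Delta)$. The remainder is nonpositive, and at $\Delta(m+1,n)$ it is at most $-\gamma h_n^2/2$. Thus $\mathcal L\varphi(\Delta)\ge(\kappa-\frac12)\gamma h_n$.

Put $\ell:=8D/r$ and

$$Q(s):=\frac{2\kappa\,s(\ell+1-s)}{2\kappa-1},\qquad P(s):=\frac4{2\kappa-1}\int_0^s\!\int_\sigma^{\ell+1}(1+\tau)^{1-q}\,d\tau\,d\sigma.$$

The preceding observation gives

$$\mathcal LQ(\Delta)\ge2\kappa h_n,\qquad\mathcal LP(\Delta)\ge h_n(1+\Delta)^{1-q}. \tag{12}$$

Now define

$$\begin{aligned}W(m,n):={}&\frac{r\Delta}8+\frac DV\big(Q(\Delta)+V-V_n\big)\\&+M_1\big(rhP(\Delta)+r(h\Delta-V_m+V_n)+\Xi_m+\Xi_n\big).\end{aligned}$$

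By (11) and (12), $\mathcal LW\ge\mathcal E$. On the set

$$\Omega:=\{(m,n):N\le n\le\nu,\ n\le m,\ \Delta(m,n)\le\ell+1\},$$

the quantities $Q(\Delta)$, $P(\Delta)$, $V-V_n$ and $h\Delta-V_m+V_n$ are nonnegative. In particular $W\ge r\Delta/8$ there. We claim that

$$\|z_m-z_n\|\le W(m,n)\quad\text{on }\Omega. \tag{13}$$

This is clear if $m=n$. If $n=N$ or $\Delta\ge\ell$, it follows from $W\ge D$. Every other pair in $\Omega$ has the form $(m+1,n+1)$ with $m>n\ge N$ and $\Delta(m+1,n+1)<\ell$. Then $(m+1,n)$, $(m,n+1)$ and $(m,n)$ lie in $\Omega$ and have smaller index sums. Assume (13) for these three pairs. Take norms in (9), use (10) with $U=W(m,n)$, and use $\mathcal LW\ge\mathcal E$. This gives (13) at $(m+1,n+1)$, and the claim follows by induction.

*Step 4: the residual.* Choose $m>\nu$ such that $\Delta=\Delta(m,\nu)$ lies in $[1/(16L),1/(8L)]$. We have $Q(\Delta)\le M\Delta D/r$ and $P(\Delta)\le M\Delta H(D/r)$. Hence (8) and (13) give

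$$\frac{\|z_m-z_\nu\|}\Delta\le\frac r8+M\Big(\frac{D^2}{rV}+rhH(D/r)\Big).$$

The vector $(z_\nu-z_m)/\Delta$ is a convex combination of $g_\nu,\dots,g_{m-1}$. For $\nu\le k<m$,

$$\|g_k-g_\nu\|\le L\big(r\Delta+e_k+e_\nu+2\kappa hr\big)\le\frac r8+Mr(V^{-1}+h).$$

Together with (8) and $r\le D$, these estimates yield

$$\max\{\|g_\nu\|,e_\nu\}\le\frac r4+M_2\Big(\frac{D^2}{rV}+rhH(D/r)\Big).$$

By (7), the right-hand side is at most $r/2$ once $K\ge8M_2$. ∎

## 3. CONVERGENCE ANALYSIS

We first determine exactly when (2) produces approximate fixed points.

**Theorem 1:** Assume (3). The sequences $\{x_n\}$ and $\{w_n\}$ in (2) remain in $C$. Moreover, $\|x_n-Tx_n\|\to0$ holds for every Banach space $X$, every bounded closed convex $C\subset X$, every Lipschitz pseudocontraction $T:C\to C$ and every $x_0=x_1\in C$ if and only if

(a) $\kappa>1/2$, that is, $\alpha\theta(2\theta+1)<2\theta-1$;

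(b) $\sum_{n=1}^\infty\beta_n^2=\infty$; and

(c) $\beta_n\to0$.

If one of these conditions fails, there is a finite-dimensional counterexample in which the Lipschitz constant of $T$ is as close to $1$ as we please.

**Proof:** With $u_n:=(1-\beta_n)w_n+\beta_nTw_n$, we have

$$x_{n+1}=x_n+\alpha(u_n-x_n),\qquad w_{n+1}=x_n+\alpha(1+\theta)(u_n-x_n).$$

By (3) and induction, $x_n,w_n\in C$. Put

$$a:=\alpha\theta<1,\quad h_n:=\frac{\alpha\beta_n}{1-a}\le\beta_n,\quad d_n:=x_n-x_{n-1},\quad z_n:=x_n+\frac a{1-a}d_n.$$

Condition (3) gives $\kappa\ge0$, so $z_n$ lies on the segment from $x_n$ to $w_n$. With $g_n:=Aw_n$, the iteration becomes

$$z_{n+1}=z_n-h_ng_n,\qquad d_{n+1}=ad_n-(1-a)h_ng_n,\qquad w_n=z_n+\kappa d_n. \tag{14}$$

*Sufficiency.* Let $\rho_n:=d_n+h_ng_n$, so that $e_n=\kappa\|\rho_n\|$ in Lemma 4. From (14),

$$\rho_{n+1}=a\rho_n+h_{n+1}g_{n+1}-h_ng_n,\qquad w_{n+1}-w_n=-h_ng_n-\kappa(1-a)\rho_n.$$

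Since $A$ is $L$-Lipschitz,

$$\|\rho_{n+1}\|\le\big(a+\kappa(1-a)Lh_n\big)\|\rho_n\|+(Lh_n^2+h_n-h_{n+1})\|g_n\|. \tag{15}$$

Thus (6) holds with $b=(1+a)/2$ and $c=2\kappa L$. We may assume that $C$ is not a point. Take $D:=2\kappa\operatorname{diam}C$, so that $r_1\le D$.

Suppose that $0<r\le D$ and $r_n\le r$ for some $n$. By (c) and (b), we can choose $N$ and then $\nu$ satisfying (7), and we obtain $r_\nu\le r/2$. Hence $r_n\to0$. Finally,

$$\|x_n-Tx_n\|\le\|g_n\|+L\theta\|d_n\|\le(1+3L\theta)r_n. \tag{16}$$

*Necessity of (a) and (b).* We use a variant of the example in [4]. Let $C$ be the Euclidean unit disc, $S$ the rotation through $\pi/2$, and $P_{1/2}$ the projection onto the concentric disc of radius $1/2$. For $0<\varepsilon\le1/2$, put

$$Ax:=\varepsilon(Sx+x-P_{1/2}x).$$

This map is monotone and $2\varepsilon$-Lipschitz. On $C$ we have $\varepsilon\|x\|\le\|Ax\|\le2\varepsilon$ and $\|Tx\|^2\le(1-\varepsilon/2)^2+\varepsilon^2\le1$, so $T(C)\subset C$. Also $\langle Ax,x\rangle=0$ when $\|x\|\le1/2$.

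Start with $\|x_1\|=1$, and let

$$\Gamma_n:=\|z_n\|^2-\frac{1-\kappa}{1-a}\|d_n\|^2.$$

Expanding (14) gives

$$\Gamma_{n+1}-\Gamma_n=-2h_n\langle g_n,w_n\rangle+(1-2\kappa)\|d_n\|^2+\theta(1-a)\|\rho_n\|^2. \tag{17}$$

By (14) and convexity, $\|d_n\|\le2\varepsilon$ and $\sum_{i\le n}\|d_i\|^2\le4\varepsilon^2\sum_{i<n}\beta_i^2$. In particular, $\Gamma_n$, $\Gamma_{n+1}$, $\|w_n\|^2$ and $\|x_n\|^2$ differ by $O(\varepsilon)$, uniformly in $n$.

Let $k\le n$ be the last index with $\|w_k\|>1/2$. Summing (17) over the indices strictly between $k$ and $n$ gives

$$\|x_n\|^2\ge\frac14-M_0\varepsilon-4[2\kappa-1]_+\,\varepsilon^2\sum_{i<n}\beta_i^2, \tag{18}$$

where $M_0$ depends only on $\alpha,\theta$. If (a) or (b) fails, then for small $\varepsilon$ we get $\|x_n-Tx_n\|\ge\varepsilon/4$ for all $n$.

*Necessity of (c).* Suppose that $h_n\to h_\infty>0$. We first produce an orbit of a forced linear recursion, and then realize the forcing as a Lipschitz function of the position. The construction exploits the loss of positivity under discretization (cf. [2]). Prescribing an orbit and interpolating the operator is also the approach of [11].

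*Step 1: a scalar recursion.* Consider (14) in $\mathbb R$ with $g_n=\gamma w_n$, $z_1=1$ and $d_1=0$, and denote its evaluation points by $w_n^*$. Put $\lambda:=\gamma h_\infty$. The limiting iteration matrix has eigenvalues $1-\lambda+O(\lambda^2)$ and $a+O(\lambda)$. For small $\gamma>0$ its spectral radius is less than $1$, so $w_n^*\to0$.

As a function of $\gamma$, $w_n^*$ is a polynomial of degree exactly $n-1$. By avoiding a countable set, we can fix an arbitrarily small $\gamma\in(0,1)$ for which the $w_n^*$ are nonzero and pairwise distinct.

*Step 2: a forced recursion.* Let $\mathcal P$ be the space of real polynomials in $t$ of degree at most $2$, and let $Gp:=p-p'$. Put $\tau:=\lambda/3$ and

$$p_0(t):=c_0\big((t+1-\tau)^2+1\big),$$

where $c_0$ is chosen so that $p_0(0)=1$. Then $Gp_0=c_0(t-\tau)^2\ge0$. Given a bounded real input $\{\varphi_n\}$, consider (14) in $\mathcal P$ with

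$$g_n=\gamma G(w_n-\varphi_np_0). \tag{19}$$

For now use the constant step $h_\infty$, with $n\in\mathbb Z$. The only eigenvalue of $G$ is $1$, so the iteration matrix has the same eigenvalues as in Step 1. There is therefore a unique bounded solution, and its output $y_n:=w_n(0)$ has the form

$$y_n=\sum_{i\ge1}k_i\varphi_{n-i},$$

with exponentially decaying $k_i$. The input $\varphi\equiv1$ gives $w_n\equiv p_0$, so $\sum k_i=1$. With $\sigma_1:=1+\kappa(1-a)$ and $\sigma_2:=1+\kappa a(1-a)\le\sigma_1$, two steps of (14) give

$$k_1=c_0\sigma_1\lambda\tau^2,\qquad k_2=c_0\big(\sigma_2\lambda\tau^2-\sigma_1^2\lambda^2(\tau^2+2\tau)\big).$$

Thus $R_n:=\sum_ik_i[n-i]_+$ satisfies

$$R_n\ge0\quad(n\le2),\qquad R_3=2k_1+k_2\le c_0\sigma_1\lambda\tau(3\tau-2\sigma_1\lambda)<0. \tag{20}$$

*Step 3: periodic inputs.* Let $N$ be even, $\omega:=2\pi/N$ and $\delta(m,n):=2|\sin((m-n)\omega/2)|$. For an integer $1\le l\le N/2$, put $\psi:=l\omega/2$ and

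$$\varphi_n:=\min\{\sin(n\omega+\psi),\ \sin\psi-\sin n\omega\}.$$

Then $|\varphi_n|\le1$ and $|\varphi_m-\varphi_n|\le\delta(m,n)$. The first entry of the minimum minus the second equals

$$2\cos(\psi/2)\big(\sin(n\omega+\psi/2)-\sin(\psi/2)\big).$$

This is nonpositive for $-\pi-\psi\le n\omega\le0$, and it equals $(1+\cos\psi)n\omega+O(\omega^2)$ for $n=1,2$. Consequently, for $s\in\{0,-l\}$ and all integers $i\le2$,

$$\varphi_{s+i}=\sin(s\omega+\psi)+i\omega\cos\psi-(1+\cos\psi)\omega[s+i]_++O\big((1+i^2)\omega^2\big),$$

with an absolute constant. Indeed, if $(s+i)\omega<-\pi-\psi$, then $|i|\omega\ge\pi/2$ and the error term covers the discrepancy. Summing against the $k_i$ gives, uniformly in $l$,

$$y_3-y_{3-l}=2\sin\psi-(1+\cos\psi)\,\omega\,(R_3-R_{3-l})+O(\omega^2).$$

By (20), we can fix $N$ so large that this exceeds $2\sin\psi=\delta(3,3-l)$ for every $l$.

Let $\{\varphi^\iota\}_{\iota\in\mathcal I}$ be the finite family consisting of these inputs and all their shifts. Their outputs are $N$-periodic, and

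$$\max_\iota|y^\iota_m-y^\iota_n|>\delta(m,n)\qquad\text{if }m\not\equiv n\pmod N.$$

Now let $w_n^\iota$, $n\ge1$, solve (14), (19) with input $\varphi^\iota$, the actual steps $h_n$, and $z_1=d_1=0$. The iteration matrices converge to a matrix of spectral radius less than $1$, so $w_n^\iota(0)-y_n^\iota\to0$. Hence there is $n_0$ such that $\max_\iota|w_m^\iota(0)-w_n^\iota(0)|\ge\delta(m,n)$ for all $m,n>n_0$. By Step 1, we can multiply $\{w_n^*\}$ by a constant so that $|w_m^*-w_n^*|\ge2$ whenever $m\ne n$ and $n\le n_0$.

*Step 4: the mapping.* Give $\mathcal P$ the norm $\|p\|:=\sup_{t\ge0}|p(t)|/p_0(t)$, and give $X:=\mathbb R\times\mathcal P^{\mathcal I}$ the maximum norm. The points $w_n:=(w_n^*,(w_n^\iota)_\iota)$ satisfy

$$\|w_m-w_n\|\ge\delta(m,n)\qquad(m,n\ge1). \tag{21}$$

Thus $w_n\mapsto\varphi_n^\iota$ is well defined and $1$-Lipschitz. Extend it to a $1$-Lipschitz function $Y^\iota:X\to[-1,1]$, and define

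$$Ax:=\gamma\Big(x^*,\big(G(x^\iota-Y^\iota(x)p_0)\big)_\iota\Big).$$

This map is $2\gamma\|G\|$-Lipschitz. The norm $\|G\|$ is bounded independently of $\gamma$, because $p_0(t)$ is comparable to $1+t^2$ uniformly in $\tau\in[0,1]$. So $\operatorname{Lip}A$ is as small as we please.

To prove accretivity, let $m:=\|x-\tilde x\|>0$. If this norm is attained in the scalar coordinate, the required inequality is clear. Otherwise, after exchanging $x$ and $\tilde x$ if necessary, some $p=x^\iota-\tilde x^\iota$ satisfies $(p/p_0)(t_0)=m$ at a point $t_0\in[0,\infty]$. The polynomial $\bar p:=mp_0-p$ is nonnegative on $[0,\infty)$. At $t_0$ we have $\bar p/p_0=0$ and $\bar p'/p_0\ge0$. With $s:=Y^\iota(x)-Y^\iota(\tilde x)\le m$, the quotient

$$\frac{G(p-sp_0)}{p_0}=\frac{(m-s)Gp_0-\bar p+\bar p'}{p_0}$$

is therefore nonnegative at $t_0$. Evaluation at $t_0$ gives $\|x-\tilde x+\eta(Ax-A\tilde x)\|\ge m$ for all $\eta>0$.

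The pseudocontraction $T=I-A$ is a bounded perturbation of a linear map whose only eigenvalue is $1-\gamma$. This linear map is a strict contraction in some auxiliary norm. A large closed ball $C$ of that norm contains $w_1$ and is invariant under $T$. By induction, (2) started at $x_0=x_1=w_1$ has the evaluation points $w_n$.

Finally, (14) gives

$$\|d_{n+1}\|\le\big(a+(1-a)\theta\operatorname{Lip}A\big)\|d_n\|+\|Ax_n\|.$$

We may assume $\theta\operatorname{Lip}A<1$. If $Ax_n\to0$, then $d_n\to0$ and hence $w_{n+1}-w_n\to0$, contradicting (21). ∎

The next theorem concerns the iterates themselves and allows $C$ to be unbounded. Recall that $X$ has *Opial's property* [18] if $v_n\rightharpoonup v$ implies $\liminf\|v_n-v\|<\liminf\|v_n-y\|$ for all $y\ne v$. Hilbert spaces and the spaces $\ell_p$, $1<p<\infty$, have this property.

**Theorem 2:** Suppose that $F(T)\ne\emptyset$, that (3), (a) and (b) hold, and that $\sum\beta_n^3<\infty$. Then $\|x_n-Tx_n\|\to0$, and $\lim\|x_n-p\|$ exists for each $p\in F(T)$. The sequence $\{x_n\}$ converges to a fixed point strongly if $C$ is compact, and weakly if $X$ is reflexive with Opial's property.

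**Proof:** We keep the notation of (14) and (15), and take $n$ large. For $p\in F(T)$,

$$z_{n+1}-p=\Big(1-\frac1{2\kappa}\Big)(z_n-p)+\frac1{2\kappa}(z_n-p-2\kappa h_ng_n).$$

Lemma 3, applied to $w_n$ and $p$ with $t=\kappa h_n$ and $e=-\kappa\rho_n$, gives

$$\|z_{n+1}-p\|\le\|z_n-p\|+Lh_n\big(e_n+L\kappa^2h_n^2\|g_n\|\big).$$

By accretivity, $\|g_n\|\le L\|w_n-p\|\le L(\|z_n-p\|+e_n)$. Put

$$\varepsilon_n:=h_n^2+h_n-h_{n+1},\qquad\Phi_n:=\|z_n-p\|+\frac{2L}{1-b}h_ne_n.$$

By (15), $e_{n+1}\le be_n+c\varepsilon_n\|g_n\|$. Hence, for a constant $M$ and all large $n$,

$$\Phi_{n+1}\le\Phi_n-Lh_ne_n+Mh_n\varepsilon_n(\|z_n-p\|+e_n)\le(1+Mh_n\varepsilon_n)\Phi_n.$$

Since $\sum h_n\varepsilon_n<\infty$, the sequence $\{\Phi_n\}$ converges. Thus $\{z_n\}$ is bounded, and $e_{n+1}\le(b+o(1))e_n+o(1)$. It follows that $e_n\to0$, that $\{g_n\}$ is bounded, and that $\lim\|z_n-p\|$ exists.

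Lemma 4 now applies with a sufficiently large $D$, and $r_n\to0$ as in Theorem 1. Hence $\|x_n-Tx_n\|\to0$ and $x_n-z_n\to0$, which proves the first two assertions.

If $C$ is compact, a cluster point of $\{x_n\}$ is a fixed point and is therefore the limit. In the Opial case, Lemma 1 gives $\|x_n-J_tx_n\|\to0$ for a fixed $t<1/L$. Since $J_t$ is nonexpansive, Opial's property puts every weak cluster point in $F(J_t)=F(T)$. The same property, with the existence of the limits $\lim\|x_n-p\|$, excludes two distinct weak cluster points. Reflexivity gives weak convergence. ∎

## 4. RATE OF CONVERGENCE ANALYSIS

Counting the applications of Lemma 4 gives a nonasymptotic bound for the last iterate.

**Theorem 3:** Suppose that $C$ is bounded, that (3), (4) and (a) hold, and that $\sum\beta_n=\infty$. There is $M\ge1$, depending only on $\alpha,\theta,L,q,\mu$, such that for $1\le N<n$,

$$\|x_n-Tx_n\|\le M\operatorname{diam}(C)\Big[\Big(\sum_{k=N}^{n-1}\beta_k^2\Big)^{-1/2}+\phi_q(\beta_N)\Big]. \tag{22}$$

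Here $\phi_q(\beta):=\beta^{1/(2-q)}$ for $q<2$, and $\phi_2(\beta):=e^{-1/(M\beta)}$. In particular:

(i) In every Banach space, $\beta_n=n^{-1/4}$ gives $\|x_n-Tx_n\|=O(n^{-1/4})$.

(ii) If $1<q<2$, then $\beta_n=n^{-(2-q)/(6-2q)}$ gives $\|x_n-Tx_n\|=O(n^{-1/(6-2q)})$.

(iii) If $q=2$ and $0<\gamma\le1/M$, then $\beta_n=\gamma/\log(n+2)$ gives $\|x_n-Tx_n\|=O(n^{-1/2}\log n)$.

Conversely, for any parameters satisfying (3) and any $n$, there are a pseudocontraction of the Euclidean unit disc, with $L=1$, and a starting point such that

$$\|x_n-Tx_n\|\ge c_1\Big(1+\sum_{k<n}\beta_k^2\Big)^{-1/2}\ge\frac{c_1}{\sqrt n}, \tag{23}$$

where $c_1>0$ depends only on $\alpha,\theta$.

**Proof:** Use Lemma 4 as in Theorem 1, with $D=2\kappa\operatorname{diam}C>0$, and let $V:=\sum_{k=N}^{n-1}h_k^2$. We claim that $r_n\le2^{-m}D$ whenever the integer $m\ge0$ satisfies

$$K4^m\le V,\qquad Kh_NH(2^m)\le1. \tag{24}$$

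Put $N_0:=N$. For $i<m$, let $N_{i+1}$ be the first index with

$$\sum_{k=N_i}^{N_{i+1}-1}h_k^2\ge K4^i.$$

Each such sum is at most $2K4^i$, and $\sum_{i<m}2K4^i<V$. So these indices exist and $N_m\le n$. Applying Lemma 4 successively with $r=2^{-i}D$ proves the claim.

Now let $m\ge0$ be the least integer for which (24) fails. Then $r_n\le2^{1-m}D$; for $m=0$ this follows from $r_1\le D$. If the first condition in (24) fails, then $2^{-m}<(K/V)^{1/2}$. If the second fails, the definition of $H$ gives

$$2^{-m}<10\Big(\frac{Kh_N}{2-q}\Big)^{1/(2-q)}\quad(q<2),\qquad 2^{-m}<10\,e^{-1/(Kh_N)}\quad(q=2).$$

Since $h_k$ is a fixed multiple of $\beta_k$, (16) yields (22). Statements (i)–(iii) follow on taking $N=\lceil n/2\rceil$.

For (23), use (18) with $\varepsilon=4c_1(1+\sum_{k<n}\beta_k^2)^{-1/2}$. If $c_1$ is small enough, then $\|x_n\|\ge1/4$, so $\|x_n-Tx_n\|\ge\varepsilon/4$. ∎

**Remark:**

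- The choice $\theta=1$, $\alpha=1/4$, $\beta_n=n^{-1/4}$ works in every Banach space and requires no knowledge of $L$ or of the norm.
- For $\beta_n=n^{-s}$ with $1/4\le s<1/2$, (22) and (23) show that the worst-case residual over all Banach spaces, for fixed $L$ and diameter, has the exact order $n^{s-1/2}$.
- By (23), no choice of steps improves the uniform rate in (iii) by more than the logarithm. This lower bound concerns (2) only. Anchored methods attain residuals $O(1/n)$ in Hilbert spaces [21].
- Lemma 4 applies to other methods. Let $C=X$ and $\kappa>1/2$, and let $h_n\in(0,1]$ decrease to $0$ with $\sum h_n^2=\infty$. The optimistic method
$$w_{n+1}=w_n-(1+\kappa)h_nAw_n+\kappa h_{n-1}Aw_{n-1}$$
is (14) with $a=0$, so (15) holds for it. Its bounded orbits therefore satisfy $Aw_n\to0$ in every Banach space. The unconstrained golden ratio algorithm with parameter $\varphi>1$ is the case $\kappa=1/(\varphi-1)$. Our condition becomes $\varphi<3$, a bound that is already necessary for constant steps in the Euclidean plane [20].

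## 5. CONCLUDING REMARKS

The large inertial factors permitted by Shehu's iteration extend the Mann method to Lipschitz pseudocontractions. For the parameters (3) and bounded domains, the threshold $\kappa>1/2$ forced by a plane rotation is sufficient for vanishing residuals in every Banach space, provided that $\beta_n\to0$ and $\sum\beta_n^2=\infty$.

Two questions are not settled here. We do not know whether the exponent $1/(6-2q)$ is the best attainable by (2) when $q<2$. Also, the necessity of $\beta_n\to0$ concerns the class of all Banach spaces. We do not know whether small constant steps suffice in $L_p$, $2<p<\infty$, or whether the logarithm in Theorem 3 can be removed there.

## REFERENCES

[1] J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 51-81, (1996).

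[2] C. Bolley and M. Crouzeix, *Conservation de la positivité lors de la discrétisation des problèmes d'évolution paraboliques*, RAIRO Anal. Numér. **12** 237-245, (1978).

[3] R. I. Boţ, E. R. Csetnek and C. Hendrich, *Inertial Douglas-Rachford splitting for monotone inclusion problems*, Appl. Math. Comput. **256** 472-487, (2015).

[4] C. E. Chidume and S. A. Mutangadura, *An example on the Mann iteration method for Lipschitz pseudocontractions*, Proc. Amer. Math. Soc. **129** 2359-2363, (2001).

[5] C. E. Chidume and H. Zegeye, *Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps*, Proc. Amer. Math. Soc. **132** 831-840, (2004).

[6] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** 757-772, (2014).

[7] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** 265-298, (1971).

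[8] A. Davydov, S. Jafarpour, A. V. Proskurnikov and F. Bullo, *Non-Euclidean monotone operator theory and applications*, arXiv:2303.11273.

[9] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, (1993).

[10] E. Gorbunov, A. Taylor and G. Gidel, *Last-iterate convergence of optimistic gradient method for monotone variational inequalities*, Adv. Neural Inf. Process. Syst. **35**, (2022).

[11] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[12] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc. **44** 147-150, (1974).

[13] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** 640-665, (1975).

[14] D. Körnlein and U. Kohlenbach, *Effective rates of convergence for Lipschitzian pseudocontractive mappings in general Banach spaces*, Nonlinear Anal. **74** 5253-5267, (2011).

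[15] P. E. Maingé, *Convergence theorems for inertial KM-type algorithms*, J. Comput. Appl. Math. **219** 223-236, (2008).

[16] Y. Malitsky, *Projected reflected gradient methods for monotone variational inequalities*, SIAM J. Optim. **25** 502-520, (2015).

[17] J. J. Maulén, I. Fierro and J. Peypouquet, *Inertial Krasnoselskii-Mann iterations*, arXiv:2210.03791.

[18] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** 591-597, (1967).

[19] Y. Shehu, *New inertial method for nonexpansive mappings*, J. Nigerian Math. Soc. **38** (3) 533-546, (2019).

[20] S. Soe, M. K. Tam and V. Vetrivel, *GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes*, arXiv:2610.34975.

[21] T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, Proc. Mach. Learn. Res. **139**, (2021).
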